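\documentclass[twoside,11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\ind}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\given}{\,|\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\IV}[1]{\mathrm{IV}_{#1}}
\newcommand{\DIM}[1]{\mathrm{D}_{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{On the Topological Properties of Conditional Independence and their Application to Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the implications between conditional independence statements depend on the topology of the state space, even when the density is strictly positive. There is an implication among six variables that holds for every strictly positive continuous density on $\R^6$ and fails for a strictly positive distribution of six binary variables. We give a necessary and sufficient condition for it. We then determine what conditional independence can detect about a state space. For strictly positive continuous densities on compact manifolds of positive dimension, the class of possible independence structures grows strictly with the number of connected components and depends on nothing else. For smooth densities on cubes it also grows strictly with the dimension. In an additive noise model, possibly with hidden variables, these results turn a list of independences into a sharp lower bound on the number of components of the noise supports.
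\end{abstract}

\section{Introduction}
\subsection{Application to Causal Inference}
Many methods for causal discovery see the data only through a list of conditional independence statements \citep{Spirtes2000,Pearl2009}. The entries of such a list are tied together by implications. These are used to prove Markov properties \citep{Lauritzen1996}, to correct erroneous tests \citep{Bromberg2009} and to show that the graph of an additive noise model is identifiable \citep{PetersANM}. Some implications hold for all distributions \citep{Dawid1979}. Others need an assumption. The standard example is the intersection property, which derives $X \ind (A,B) \given C$ from $X \ind A \given B,C$ and $X \ind B \given A,C$, and which is true for strictly positive densities. \citet{Peters2014} showed that for continuous densities it is governed by the arrangement of the path-connected components of the support. Related measure-theoretic and discrete criteria are due to \citet{Dawid1980}, \citet{Gacs1973} and \citet{Fink2011}; see \citet{Boege2025} for a survey.

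In these results connectedness is a substitute for positivity: it recovers an implication that is true anyway if the density has no zeros. This leaves open whether connectedness has consequences of its own. Once the density is strictly positive, does it matter whether the variables take values in a finite set, an interval or a square? If it did not, every list of independences that comes from a positive discrete model could also come from a smooth positive density, and no such list could speak against continuity. We show that it does matter, and we determine how.

\subsection{Main Contributions}
Section~\ref{sec:main} contains the main results. We introduce an implication among six variables, the \emph{intermediate value property}, and characterize when it holds (Proposition~\ref{prop:jump} and Corollary~\ref{cor:iv}). It follows from continuity and connectedness, but not from positivity. Two infinite families of further implications detect the number of connected components (Proposition~\ref{prop:k}) and the dimension (Propositions~\ref{prop:dim} and~\ref{prop:dimfail}). This leads to a classification of state spaces by the independence structures that they admit (Theorem~\ref{thm:class}). In particular, the implications for strictly positive discrete distributions neither contain nor are contained in those for strictly positive continuous densities.

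In Section~\ref{sec:appl} we apply this to additive noise models. A violation of the intermediate value property shows that a certain variable, or one of its possibly hidden ancestors, has noise with disconnected support (Proposition~\ref{prop:anm}).

Section~\ref{sec:ex} presents the basic example. It is a strictly positive distribution of six binary variables whose independence structure belongs to no strictly positive continuous density on a Euclidean space.

Implications that are special to a parametric class, such as binary or Gaussian variables, are well known \citep{Spohn1994,Studeny2005}. The closest comparison of discrete and continuous classes is by \citet{Simecek2026}, who finds regular Gaussian structures that are not binary and records a singular Gaussian structure that is not discrete. Our example goes in the opposite direction and excludes a nonparametric class. We know of no earlier implication that separates strictly positive densities by connectedness or by dimension.

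The idea of encoding algebraic identities in independence statements is taken from \citet{Matus1999} and \citet{Li2023}, and our example can be read as a noisy relative of the Fano configuration. Their constructions use variables that are exact functions of other variables, which positivity forbids. \citet{Boege2022} encodes polynomial equations within the regular Gaussian family. We work with conditional expectation operators \citep{Renyi1959}, and we build densities from expansions of the type used by \citet{Bahadur1961} and \citet{Lancaster1969}.

\subsection{Conditional Independence and the Intermediate Value Property}
All random variables take values in Polish spaces. As in \citet{Peters2014}, our assumptions concern distinguished variables $A$ and $B$, with values in $\mathcal A$ and $\mathcal B$. Unless stated otherwise, the remaining variables are arbitrary and need not have a density.
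\begin{itemize}
\item[(A0)] The pair $(A,B)$ has a density $p(a,b)$ with respect to a product $\alpha\otimes\beta$ of $\sigma$-finite measures. We write $p(a)=\int p(a,b)\,\beta(db)$ and $\supp(A)=\{a: 0<p(a)<\infty\}$. For $a\in\supp(A)$, we let $\pi_a=p(a,\cdot)/p(a)$ be the conditional density of $B$.
\item[(A1)] Every non-empty open subset of $\mathcal A$ has positive $\alpha$-measure, $p(a)$ is finite and continuous, and $a\mapsto p(a,b)$ is continuous for every $b$.
\item[(A2)] The set $\supp(A)$ is connected.
\end{itemize}
Condition (A0) is in force everywhere below.

\begin{definition}[Independence Structure]
The independence structure of $X_1,\dots,X_n$ is the set of all true statements $X_I\ind X_J\given X_K$ with disjoint $I,J,K\subseteq\{1,\dots,n\}$. We abbreviate the statement $X\ind Z\given Y,W$ by $[X,Y,Z]_W$ and call it a \emph{chain}. The subscript $AB$ stands for $W=(A,B)$.
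\end{definition}

\begin{definition}[Intermediate Value Property] \label{def:iv}
The variables $A,B,X_1,\dots,X_4$ satisfy the intermediate value property $\IV2$ if the statements
\begin{align}
& X_i\ind (A,B) \quad\text{and}\quad [X_{i-1},X_i,X_{i+1}]_{AB} \quad\text{for all } i \text{ modulo } 4, \label{eq:iv1}\\
& (X_1,X_2)\ind B\given A, \qquad (X_3,X_4)\ind B\given A, \label{eq:iv2}\\
& (X_2,X_3)\ind A\given B, \qquad (X_4,X_1)\ind A\given B, \label{eq:iv3}\\
& X_2\ind X_3, \qquad X_4\ind X_1, \label{eq:iv4}\\
& (X_1,X_3)\ind A, \qquad (X_2,X_4)\ind A \label{eq:iv5}
\end{align}
together imply $X_1\ind X_3$.
\end{definition}

We say that an implication \emph{fails} if its premises are true and its conclusion is false. It holds \emph{for all} $X_1,\dots,X_4$ if it holds for every joint distribution with the given marginal distribution of $(A,B)$.

\section{Counter Example} \label{sec:ex}
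Strict positivity does not imply the intermediate value property.

\begin{example} \label{ex:bin}
Let all six variables take values in $\{-1,1\}$, with probability mass function
$$
\frac{1}{64}\Big(1+\frac{ab}{2}\Big)\Big(1+\frac a5(x_1x_2+x_3x_4)+\frac b5(x_2x_3+x_4x_1)+\frac{ab}{25}(x_1x_3+x_2x_4)\Big).
$$
The last factor is at least $3/25$, so the distribution is strictly positive. Given $(A,B)=(a,b)$, each $X_i$ is uniform and the correlations are those of Figure~\ref{fig:ex}. Averaging the last factor over $x_4$ gives $(1+ax_1x_2/5)(1+bx_2x_3/5)$. This proves $[X_1,X_2,X_3]_{AB}$, and the other three chains follow in the same way. Statements \eqref{eq:iv2} and \eqref{eq:iv3} can be read off the correlations, and \eqref{eq:iv4} holds because $\E B=0$. Finally, $\E[B\given A=a]=a/2$, so
\begin{equation} \label{eq:prod}
\E[X_1X_3\given A=a]=\E[X_2X_4\given A=a]=\frac a5\cdot\frac{a}{10}=\frac1{50}.
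\end{equation}
Hence \eqref{eq:iv5} holds, but $X_1$ and $X_3$ are dependent.
\end{example}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[line width=0.5pt]
\node[circle,draw] (x1) at (0,3) {$X_1$};
\node[circle,draw] (x2) at (4,3) {$X_2$};
\node[circle,draw] (x3) at (4,0) {$X_3$};
\node[circle,draw] (x4) at (0,0) {$X_4$};
\draw (x1) -- node[above] {$a/5$} (x2);
\draw (x3) -- node[below] {$a/5$} (x4);
\draw (x2) -- node[right] {$b/5$} (x3);
\draw (x4) -- node[left] {$b/5$} (x1);
\draw[dashed] (x1) -- (x3);
\draw[dashed] (x2) -- (x4);
\node[fill=white] at (2,1.5) {$ab/25$};
\end{tikzpicture}
\end{center}
\caption{The correlations in Example~\ref{ex:bin} given $A=a$ and $B=b$. Each diagonal is the product of two adjacent sides.}
\label{fig:ex}
\end{figure}

Equation~\eqref{eq:prod} explains the name of the property. The second factor, $\E[X_2X_3\given A=a]$, has mean zero by \eqref{eq:iv4}. It cannot come close to zero, because the product is a non-zero constant by \eqref{eq:iv5}. A continuous function on a connected set cannot behave in this way. For general variables the correlations become operators, and an operator can pass from $+1$ to $-1$ by a continuous rotation. The four chains around the square serve to exclude such rotations.

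Adding small independent noise to each variable of a finite discrete distribution produces a Lebesgue density with the same independence structure. Depending on the noise, this density has gaps in its support or is discontinuous. By Proposition~\ref{prop:conn} below, no other construction turns Example~\ref{ex:bin} into a strictly positive continuous density with the same independence structure.

\section{Necessary and sufficient conditions on the state space} \label{sec:main}
We first characterize the pairs $(A,B)$ for which the intermediate value property holds. For a bounded measurable matrix-valued function $s$ on $\mathcal B$ we write
$$
\bar s(a)=\int s\,\pi_a\,d\beta=\E[s(B)\given A=a].
$$

\begin{definition}[Jump] \label{def:jump}
A jump of $(A,B)$ is a bounded measurable function $s$ from $\mathcal B$ to the symmetric real $n\times n$ matrices, for some $n\ge1$, such that
\begin{itemize}
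\item[(i)] $\E s(B)=0$,
\item[(ii)] for some $\delta>0$, almost surely all eigenvalues of $\bar s(A)$ have modulus at least $\delta$, and
\item[(iii)] $s(B)$ and $\bar s(A)$ commute almost surely.
\end{itemize}
\end{definition}

For $n=1$, a jump is a bounded function of $B$ whose regression on $A$ stays away from its own mean. If some non-trivial event is determined both by $A$ and by $B$, its centered indicator is a jump. Such events are the obstruction to the intersection property. Jumps are more general, since they also occur for strictly positive densities.

\begin{proposition}[Failure of the Intermediate Value Property] \label{prop:jump}
There are variables $X_1,\dots,X_4$ for which $\IV2$ fails if and only if $(A,B)$ has a jump. If $p(a,b)$ is strictly positive and there is a jump, then there is one with $n=1$.
\end{proposition}

\begin{proposition}[Connected Support] \label{prop:conn}
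Property $\IV2$ holds in each of the following cases.
\begin{itemize}
\item[(i)] The pair $(A,B)$ satisfies (A1) and (A2).
\item[(ii)] The six variables take values in Euclidean spaces and have a strictly positive continuous joint Lebesgue density.
\end{itemize}
\end{proposition}

Case (i) needs no positivity. Case (ii) is listed separately because the marginals of a continuous density need not be continuous. The two propositions give the counterpart of Corollary~1 in \citet{Peters2014}.

\begin{corollary}[Intermediate Value Property] \label{cor:iv}
Let $A$ have a continuous density with respect to a measure that charges every non-empty open set. Then $\IV2$ holds for all $B$ satisfying (A1) and all $X_1,\dots,X_4$ if and only if $\supp(A)$ is connected.
\end{corollary}

Independence statements can also count the components of the support.

\begin{definition}[Intermediate Value Property of Order $k$] \label{def:ivk}
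Let $k\ge3$. The variables $A$, $B$ and $X_g,Y_g$, $g\in\Z_{2k}$, satisfy $\IV k$ if the following statements, for all $g$, together imply $X_0\ind X_k$:
\begin{align}
& (X_g,Y_g)\ind(A,B),\quad (X_g,X_{g+1})\ind B\given A,\quad (Y_g,X_{g+1})\ind A\given B, \label{eq:k1}\\
& [Y_g,X_{g+1},X_{g+2}]_{AB},\quad [Y_g,Y_{g+1},X_{g+2}]_{AB}, \label{eq:k2}\\
& [X_g,Y_g,Y_{g+1}]_{AB},\quad [X_g,X_{g+1},Y_{g+1}]_{AB}, \label{eq:k3}\\
& [X_g,Y_g,X_{g+1}]_A,\quad [X_g,X_{g+1},X_{g+j}]_A \ \text{ for } 2\le j\le k, \label{eq:k4}\\
& Y_g\ind X_{g+1},\quad (X_g,X_{g+k})\ind A,\quad X_g\ind X_{g+j}\ \text{ for } 1\le j<k. \label{eq:k5}
\end{align}
\end{definition}

\begin{proposition}[Number of Components] \label{prop:k}
Let $k\ge2$. If (A1) holds and $\supp(A)$ has fewer than $k$ connected components, then $\IV k$ holds. It fails for a strictly positive distribution in which every variable takes $k$ values.
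\end{proposition}

Roughly speaking, a failure of $\IV k$ forces a function of $A$ to be uniformly distributed on the $k$th roots of unity. To detect dimension we force, in a similar sense, a uniform distribution on the whole circle, and we do so $d$ times independently.

\begin{definition}[Dimension Property] \label{def:dim}
A \emph{block} over $(A,B)$ is a family of variables $Y_g,Z_g,U_g,P_g^+,Q_g^+,P_g^-,Q_g^-$, $g\in\Z_7$, each of which is independent of $(A,B)$, such that for all $g$
\begin{align}
& (Y_g,Y_{g+1})\ind A,\quad (Y_g,Z_g)\ind A,\quad (Z_g,Z_{g+2})\ind A, \label{eq:d1}\\
& (Y_g,Y_{g+2})\ind A\given B,\quad Y_g\ind Y_{g+2},\quad Z_g\ind Y_{g+2}, \label{eq:d2}\\
& [Y_g,Y_{g+1},Y_{g+3}]_A,\quad [Y_g,Y_{g+2},Y_{g+3}]_A, \label{eq:d3}\\
& [Y_g,Z_g,Y_{g+2}]_A,\quad [Z_g,Y_{g+2},Y_{g+4}]_A,\quad [Z_g,Z_{g+2},Y_{g+4}]_A, \label{eq:d4}\\
& [Y_{g+1},Y_g,U_g]_A,\quad [Y_{g+1},Y_{g+2},U_g]_A, \label{eq:d5}\\
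& [Y_g,P_g^\pm,X]_A,\quad [Y_g,Q_g^\pm,X]_A,\quad [P_g^\pm,X,Q_g^\pm]_A. \label{eq:d6}
\end{align}
In \eqref{eq:d6}, $X$ runs through $Y_{g+1},Y_{g+2},U_g$ for the sign $+$ and through $Y_{g-1},Y_{g-2}$ for the sign $-$.

For $d\ge1$, the dimension property $\DIM d$ is the following implication among $49d+2$ variables. If $d$ blocks over $(A,B)$ are mutually independent, and also mutually independent given $A$, then $Y_0\ind Y_1$ in at least one of them.
\end{definition}

\begin{proposition}[Dimension] \label{prop:dim}
If $\DIM d$ fails, then there is a constant $c$ such that for almost all $a$ and all $\rho>0$
\begin{equation} \label{eq:frost}
\Prob\big(\|\pi_A-\pi_a\|_1\le\rho\big)\le c\,\rho^d .
\end{equation}
In particular, $\DIM d$ holds if the distribution of $A$ has an atom. It also holds if $A$ takes values in a countable union of cubes of dimension less than $d$, on each of which $a\mapsto\pi_a\in L^1(\beta)$ is Lipschitz.
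\end{proposition}

\begin{proposition}[Failure of the Dimension Property] \label{prop:dimfail}
Property $\DIM d$ fails for a strictly positive $C^\infty$ density in which $A$ and $B$ take values in $[0,1]^d$ and all other variables take values in $[0,1]$.
\end{proposition}

We can now compare state spaces. By a \emph{state space} we mean a compact, locally connected subset $M$ of a Euclidean space, together with a probability measure that charges every non-empty open subset of $M$. Examples are compact manifolds and the spaces
$$
\Omega_{k,d}=\{1,\dots,k\}\times[0,1]^d,\qquad k\ge1,\ d\ge0,
$$
with the uniform distribution. A state space has a finite number $k(M)$ of connected components. Let $\mathcal I^0(M)$ be the class of all independence structures of strictly positive continuous densities on $M^n$, $n\ge1$. Define $\mathcal I^r(\Omega_{k,d})$ in the same way with $C^r$ densities.

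\begin{theorem}[Classification of State Spaces] \label{thm:class}
\mbox{}
\begin{itemize}
\item[(i)] Let $M$ and $M'$ be state spaces and let the measure on $M'$ have no atoms. Then
$$
\mathcal I^0(M)\subseteq\mathcal I^0(M') \quad\Longleftrightarrow\quad k(M)\le k(M').
$$
\item[(ii)] For $1\le r\le\infty$,
$$
\mathcal I^r(\Omega_{k,d})\subseteq\mathcal I^r(\Omega_{k',d'}) \quad\Longleftrightarrow\quad k\le k' \text{ and } d\le d'.
$$
\end{itemize}
\end{theorem}

Thus, for continuous densities an interval, a sphere and a torus admit exactly the same independence structures, and a union of two intervals admits more. For smooth densities no finite dimension yields all structures. Binary variables ($\Omega_{2,0}$) and real variables ($\Omega_{1,1}$) are incomparable.

\section{Application to Causal Discovery} \label{sec:appl}
Consider an additive noise model \citep{Hoyer2009,PetersANM} for real variables,
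\begin{equation} \label{eq:anm}
V_i=f_i(V_{\mathbf{PA}_i})+N_i,\qquad i=1,\dots,n,
\end{equation}
where $\mathbf{PA}_i$ are the parents of $i$ in a directed acyclic graph. The functions $f_i$ are continuous. The noise variables are jointly independent and have bounded continuous densities $p_i$. Let $c_i\le\infty$ be the number of connected components of $\{p_i>0\}$. Any number of the variables may be hidden.

\begin{proposition} \label{prop:anm}
Let $A$ and $B$ be disjoint subvectors in model \eqref{eq:anm}, and let $\mathbf{AN}$ consist of the nodes in $A$ and their ancestors. If $\IV k$ fails for $A$, $B$ and some further variables, then
$$
\prod_{i\in\mathbf{AN}}c_i\ \ge\ k .
$$
For every $k\ge2$ there is a model in which $\IV k$ fails and equality holds.
\end{proposition}

Hence the independences of Example~\ref{ex:bin} refute all models \eqref{eq:anm} with connected noise supports at once, whatever their graph and their hidden variables. Suppose next that only one node is allowed to have disconnected noise, for instance a node that describes a switch between regimes. Then a failure of $\IV2$ shows that this node belongs to $A$ or is a cause of $A$, even if the node is not observed. Table~\ref{tab:sum} summarizes which implications a method may use for which kind of data.

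\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|c}
strictly positive densities & $\IV k$ is valid & $\DIM d$ is valid\\ \hline\hline
on $k'$ points & iff $k>k'$ & for all $d$\\ \hline
smooth, on $k'$ cubes of dimension $d'\ge1$ & iff $k>k'$ & iff $d>d'$\\ \hline
continuous, on the same space & iff $k>k'$ & for no $d$\\ \hline
measurable, on the same space & for no $k$ & for no $d$
\end{tabular}
\caption{An implication is valid if it holds for all densities in the class. The entries follow from Propositions~\ref{prop:k}--\ref{prop:dimfail} and the proof of Theorem~\ref{thm:class}. The intersection property is valid in all four rows.}
\label{tab:sum}
\end{center}
\end{table}

One may add a variable $C$ to every conditioning set of $\IV k$ if the assumptions hold given $C=c$ for almost all $c$. Connected noise does not guarantee this. Let $A=N_A$, $B=A+N_B$ and $C=A^2+N_C$, where $N_A$ has support $(-1,1)$ and $N_B,N_C$ have support $(-0.1,0.1)$. On the event $C>1/2$, the variables $A$ and $B$ have the same sign and modulus greater than $1/2$. If $\psi$ is continuous and equals the sign function outside $(-1/2,1/2)$, then
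$$
X=(C-1/2)_+\,\psi(B)+N_X=(C-1/2)_+\,\psi(A)+N_X
$$
violates even the intersection property given $C$. The claim for arbitrary conditioning sets in Proposition~3 of \citet{Peters2014} therefore needs a further assumption. We do not use that proposition.

\section{Conclusion}
Connectedness does more for conditional independence than replace positivity. Together with continuity it yields implications that are false for strictly positive discrete distributions. For strictly positive continuous densities on atomless state spaces, the number of components is the only feature that independence structures detect. For smooth densities they also detect the dimension. In causal inference, this allows conclusions about hidden noise variables from independence statements alone.

Our results concern exact independence statements, and we make no claim about finite samples. We do not know whether four or five variables suffice for an example like Example~\ref{ex:bin}. The density in Proposition~\ref{prop:dimfail} is not Gaussian, so we do not address the question of \citet[Question~3]{Studeny2005} on discrete representations of regular Gaussian structures.

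\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:jump}}
We begin with two lemmas that are used throughout. The first turns independence statements into operator identities. The second turns identities between kernels into strictly positive densities.

For a variable $X$, let $H_X$ be the separable real Hilbert space of functions $f$ with $\E f(X)=0$ and $\E f(X)^2<\infty$. Suppose that $X\ind(A,B)$ and $Y\ind(A,B)$, and let $W$ be one of $A$, $B$ and $(A,B)$. For almost all $w$, conditioning on $W=w$ changes neither the distribution of $X$ nor that of $Y$. Therefore
$$
\langle g,T^w_{YX}f\rangle=\E[g(Y)f(X)\given W=w]
$$
defines an operator $T^w_{YX}:H_X\to H_Y$ of norm at most one, with adjoint $T^w_{XY}$. We write $T^a$, $T^b$ and $T^{ab}$ for the three choices of $W$. Expectations of operators are taken entrywise, so $T^a=\E[T^{AB}\given A=a]$. Operator identities are meant almost surely. By separability it suffices to check them entrywise.

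\begin{lemma} \label{lem:op}
Let each of $X$, $Y$ and $Z$ be independent of $(A,B)$.
\begin{itemize}
\item[(i)] The chain $[X,Y,Z]_W$ implies $T^w_{ZX}=T^w_{ZY}T^w_{YX}$.
\item[(ii)] If $(X,Y)\ind B\given A$, then $T^{ab}_{YX}=T^a_{YX}$, and likewise with $A$ and $B$ exchanged. If $(X,Y)\ind W$, then $T^w_{YX}$ is constant.
\item[(iii)] We have $X\ind Y$ if and only if $\E T^W_{YX}=0$.
\item[(iv)] If $X\ind Y$ and $(X,Y)\ind A\given B$, then for all $a,a'$ in a set of probability one, $T^a_{YX}$ is compact and $\|T^a_{YX}-T^{a'}_{YX}\|\le\|\pi_a-\pi_{a'}\|_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $W=w$, the function $T^w_{YX}f$ is the conditional expectation of $f(X)$ given $Y$. The chain in (i) therefore gives $\E[g(Z)f(X)\given W=w]=\langle T^w_{YZ}g,T^w_{YX}f\rangle$, which is the claim. Statements (ii) and (iii) follow from the definition.

In (iv), we have $T^a_{YX}=\int T^b_{YX}\,\pi_a(b)\,\beta(db)$ by (ii), and the inequality follows. Let $p_B$ be the marginal density of $B$. For almost all $a$, the function $\pi_a$ vanishes $\beta$-almost everywhere on $\{p_B=0\}$. Hence $u_n=\min(\pi_a,np_B)$ converges to $\pi_a$ in $L^1(\beta)$, and $T_n=\int T^b_{YX}\,u_n(b)\,\beta(db)$ converges to $T^a_{YX}$ in norm. The number $\langle g,T_nf\rangle$ is the integral of $g(y)f(x)$ against the measure
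$$
\int\Prob\big((X,Y)\in\cdot\given B=b\big)\,u_n(b)\,\beta(db)\ \le\ n\,\Prob\big((X,Y)\in\cdot\big).
$$
Since $X\ind Y$, this measure has a density bounded by $n$ with respect to the product of the distributions of $X$ and $Y$. So $T_n$ is a Hilbert--Schmidt operator, and the limit is compact.
\end{proof}

\begin{lemma} \label{lem:build}
Let $(A,B)$ and probability measures $\mu_1,\dots,\mu_n$ be given. For $i\ne j$, let $h^{ab}_{ij}(x_i,x_j)=h^{ab}_{ji}(x_j,x_i)$ be jointly measurable kernels that integrate to zero in $x_i$ and in $x_j$, and put $h^a_{ij}=\E[h^{AB}_{ij}\given A=a]$. Let $\mathcal L$ be a list of chains $[X_i,X_j,X_l]_W$ with $W=A$ or $W=(A,B)$, no two of which have the same set $\{i,j,l\}$. Assume that every chain in $\mathcal L$ satisfies
\begin{equation} \label{eq:comp}
h^w_{il}=\int h^w_{ij}\,h^w_{jl}\,d\mu_j .
\end{equation}
If the kernels are bounded by a sufficiently small constant, depending only on $n$, then
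$$
q(x\given a,b)=1+\sum_{i<j}h^{ab}_{ij}+\sum_{\mathcal L}\big(h^w_{ij}h^w_{jl}-h^w_{il}\big)
$$
is a conditional density with respect to $\mu_1\otimes\dots\otimes\mu_n$, and $q\ge1/2$. Under this density, each $X_i$ is independent of $(A,B)$, the pair $(X_i,X_j)$ has conditional density $1+h^{ab}_{ij}$, and all chains in $\mathcal L$ hold.
\end{lemma}

\begin{proof}
The lower bound is clear for small kernels. Every summand other than $1$ integrates to zero in each $x$-variable that it involves. For the middle variable of a chain this is \eqref{eq:comp}. The same is true after averaging over $B$ given $A=a$. A marginal density therefore consists of those summands that involve only the retained variables. This proves the statements on single variables and pairs. For a chain in $\mathcal L$, the density of its three variables given $W=w$ is
$$
1+h^w_{ij}+h^w_{jl}+h^w_{il}+\big(h^w_{ij}h^w_{jl}-h^w_{il}\big)=(1+h^w_{ij})(1+h^w_{jl}),
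$$
so the chain holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jump}]
Suppose that $\IV2$ fails. On $H=H_{X_1}\oplus\dots\oplus H_{X_4}$ define three self-adjoint block operators of norm at most one. The operator $R$ has the blocks $T^{ab}_{X_iX_j}$ for $\{i,j\}=\{1,2\},\{3,4\}$ and zeros elsewhere. In the same way, $S$ is built from $\{2,3\},\{4,1\}$ and $D$ from $\{1,3\},\{2,4\}$. By \eqref{eq:iv2} and \eqref{eq:iv3}, $R=R^a$ depends only on $a$ and $S=S^b$ only on $b$. Abbreviate $T^{ab}_{X_iX_j}$ by $T_{ij}$. The four possibly non-zero blocks of $R^aS^b$ are
$$
T_{12}T_{23}=T_{13},\quad T_{21}T_{14}=T_{24},\quad T_{34}T_{41}=T_{31},\quad T_{43}T_{32}=T_{42},
$$
where we used the chains in \eqref{eq:iv1}. So $R^aS^b=D^{ab}$, and taking adjoints gives
$$
R^aS^b=S^bR^a=D^{ab}.
$$
Now average over $B$ given $A=a$ and write $\bar S^a=\E[S^B\given A=a]$. By \eqref{eq:iv5}, the average of $D^{ab}$ is a constant self-adjoint operator $\bar D$, and
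$$
R^a\bar S^a=\bar S^aR^a=\bar D .
$$
By \eqref{eq:iv3}, \eqref{eq:iv4} and Lemma~\ref{lem:op}(iv), $\bar S^a$ is compact, and hence so is $\bar D$. Since $X_1$ and $X_3$ are dependent, $\bar D\ne0$. Thus $\bar D$ has an eigenvalue $m\ne0$ with a finite-dimensional eigenspace $F$. The operator $R^a$ commutes with $\bar D$ and therefore with the orthogonal projection $\Pi$ onto $F$. Put
$$
r(a)=R^a|_F,\qquad s(b)=\Pi S^b|_F .
$$
These are symmetric matrices of norm at most one. Almost surely, $r(A)$ commutes with $s(B)$ and
\begin{equation} \label{eq:inv}
r(A)\,\bar s(A)=mI .
\end{equation}
This gives (ii) and (iii) of Definition~\ref{def:jump}, with $\delta=|m|$. Condition (i) follows from \eqref{eq:iv4}.

Conversely, let $s$ be a jump and $r(a)=\bar s(a)^{-1}$. Let each $\mu_i$ be uniform on $\{-1,1\}^n$. Use the kernels $h_{ij}^{ab}=x_i^\top\Lambda_{ij}x_j$, where
$$
\Lambda_{12}=\Lambda_{34}=\varepsilon r(a),\quad \Lambda_{23}=\Lambda_{41}=\varepsilon s(b),\quad \Lambda_{13}=\Lambda_{24}=\varepsilon^2r(a)s(b).
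$$
Outside a null set, which we discard, these matrices are bounded, symmetric and commute. Composing two kernels multiplies their matrices, so \eqref{eq:comp} holds for the four chains in \eqref{eq:iv1}. For small $\varepsilon>0$, Lemma~\ref{lem:build} yields variables with \eqref{eq:iv1}--\eqref{eq:iv3}. Statement \eqref{eq:iv4} follows from $\E s(B)=0$. Given $A=a$, both diagonals have the matrix $\varepsilon^2I$. So \eqref{eq:iv5} holds and $X_1$, $X_3$ are dependent.

Finally, let $p(a,b)$ be strictly positive and let $s$ be a jump. By Fubini's theorem there is a set $\mathcal A_0$ of probability one such that, for $a\in\mathcal A_0$, the matrix $\bar s(a)$ commutes with $s(b)$ for $\beta$-almost all $b$. Integrating against $\pi_{a'}$ shows that the symmetric matrices $\bar s(a)$, $a\in\mathcal A_0$, commute with each other. They have a common unit eigenvector $\xi$, and $\langle\xi,s\,\xi\rangle$ is a jump with $n=1$.
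\end{proof}

\subsection{Proof of Proposition~\ref{prop:conn} and Corollary~\ref{cor:iv}}
When the density has zeros, the last argument has the following local version.

\begin{lemma} \label{lem:local}
Assume (A1). Let $s$ be a bounded measurable function with values in the $n\times n$ matrices such that $s(B)$ and $\bar s(A)$ commute almost surely. Then $\bar s$ is continuous on $\supp(A)$, and every $a_0\in\supp(A)$ has a neighborhood on which $\bar s(a)$ commutes with $\bar s(a_0)$.
\end{lemma}

\begin{proof}
By Scheff\'e's lemma, $a\mapsto\pi_a$ is continuous in $L^1(\beta)$, so $\bar s$ is continuous. The sets $\mathcal O_b=\{a\in\supp(A):p(a,b)>0\}$ are open. By Fubini's theorem, for $\beta$-almost all $b$ the matrix $s(b)$ commutes with $\bar s(a)$ for $\alpha$-almost all $a\in\mathcal O_b$, and then for all $a\in\mathcal O_b$ by continuity.

For a neighborhood $\mathcal N\subseteq\supp(A)$ of $a_0$, let $\mathcal V(\mathcal N)$ be the linear span of $\{\bar s(a):a\in\mathcal N\}$. Choose $\mathcal N_0$ for which this span has minimal dimension. Then $\mathcal V(\mathcal N_0)=\mathcal V(\mathcal N_0\cap\mathcal N)\subseteq\mathcal V(\mathcal N)$ for every $\mathcal N$. If $p(a_0,b)>0$, then $\mathcal O_b$ is a neighborhood of $a_0$. So for $\beta$-almost all such $b$, the matrix $s(b)$ commutes with all of $\mathcal V(\mathcal N_0)$. Integrating against $\pi_{a_0}$ proves the claim.
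\end{proof}

Under (A1), every non-empty open subset of $\supp(A)$ has positive probability. Thus a closed condition that $\bar s(A)$ satisfies almost surely is satisfied by $\bar s(a)$ for all $a\in\supp(A)$.

\begin{proof}[Proof of Proposition~\ref{prop:conn}]
(i) By Proposition~\ref{prop:jump} we must exclude a jump $s$. If one exists, the symmetric matrix $\bar s(a)$ is invertible for all $a\in\supp(A)$. The orthogonal projection $\Pi(a)$ onto the sum of its eigenspaces with positive eigenvalue is therefore continuous in $a$. By Lemma~\ref{lem:local}, $\Pi(a)$ commutes with $\Pi(a_0)$ for $a$ near $a_0$. Two different commuting orthogonal projections have distance one. So $\Pi(a)$ is locally constant, and by (A2) it equals a constant $\Pi$. Then $(2\Pi-I)\bar s(a)$ is positive definite for all $a\in\supp(A)$. This contradicts $\E\bar s(A)=0$.

(ii) Suppose that $\IV2$ fails, and take $R^a$, $F$, $m$ and $s$ from the proof of Proposition~\ref{prop:jump}. As shown there, some unit vector $\xi=(\xi_1,\dots,\xi_4)\in F$ satisfies $\bar s(a)\xi=\sigma(a)\xi$ for almost all $a$. Here $0<|\sigma|\le1$ and $\E\sigma(A)=0$. By \eqref{eq:inv},
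$$
\frac{m}{\sigma(a)}=\langle\xi,R^a\xi\rangle=\E[\phi(X)\given A=a,B=b],
$$
where $\phi(x)=2\xi_1(x_1)\xi_2(x_2)+2\xi_3(x_3)\xi_4(x_4)$. This function of $(a,b)$ has modulus at least $|m|$ Lebesgue-almost everywhere and takes both signs on sets of positive measure. By the intermediate value theorem it has no continuous version. We obtain a contradiction by constructing one.

Suppose first that $\phi$ is bounded. Let $\mathcal Q_n$ be the cube in which all coordinates of $x$ have modulus at most $n$. The function
$$
t_n(a,b)=\int_{\mathcal Q_n}\phi(x)\,p(a,b,x)\,dx\Big/\int_{\mathcal Q_n}p(a,b,x)\,dx
$$
is continuous. Since $X_i\ind(A,B)$, we have almost everywhere
$$
\big|t_n(a,b)-\E[\phi(X)\given a,b]\big|\le2\sup|\phi|\,\sum_{i=1}^4\Prob(\|X_i\|_\infty>n).
$$
So the conditional expectation is a limit of continuous functions in $L^\infty$, and it has a continuous version. In general, truncate the functions $\xi_i$. By the Cauchy--Schwarz inequality and $X_i\ind(A,B)$, the resulting conditional expectations again converge in $L^\infty$.
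\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iv}]
One direction is Proposition~\ref{prop:conn}(i). For the other, split $\supp(A)$ into two disjoint non-empty open sets. Given $A$, let $B$ be normal with variance one and mean $1$ on the first set and $-1$ on the second. Then (A1) holds. For $s(b)=\mathbf 1\{b>0\}-\Prob(B>0)$, the variable $\bar s(A)$ takes exactly two values and has mean zero. Neither value is zero, so $s$ is a jump.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:k}}
\begin{proof}
The case $k=2$ is Proposition~\ref{prop:conn}(i) together with Example~\ref{ex:bin}. Let $k\ge3$, assume (A1) and suppose that $\IV k$ fails. Define block operators between $\bigoplus_gH_{X_g}$ and $\bigoplus_gH_{Y_g}$ by
\begin{align*}
R^a&=\bigoplus_gT^{ab}_{X_{g+1}X_g},& S^b&=\bigoplus_gT^{ab}_{X_{g+1}Y_g},\\
J&=\bigoplus_gT^{ab}_{Y_gX_g},& L^{ab}&=\bigoplus_gT^{ab}_{Y_{g+1}Y_g}.
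\end{align*}
By \eqref{eq:k1} they depend only on the indicated arguments. The chains \eqref{eq:k2} and \eqref{eq:k3} give $R^aS^b=S^bL^{ab}$ and $L^{ab}J=JR^a$. Hence $R^a$ commutes with $S^bJ$. The chains \eqref{eq:k4} give
$$
R^a=\E[S^B\given A=a]\,J \qquad\text{and}\qquad (R^a)^j=\bigoplus_gT^a_{X_{g+j}X_g}\quad(1\le j\le k).
$$
Now use \eqref{eq:k5}. By Lemma~\ref{lem:op}(iv), $R^a$ is compact. We have $\E(R^A)^j=0$ for $1\le j<k$, and $(R^a)^k$ is a constant operator. This operator is self-adjoint because $k=-k$ in $\Z_{2k}$, and it is non-zero because $X_0$ and $X_k$ are dependent. Let $F$ be its eigenspace for an eigenvalue $m\ne0$. Then $F$ has finite dimension $n$, and the orthogonal projection $\Pi$ onto $F$ commutes with $R^a$. For $s(b)=\Pi S^bJ|_F$ we obtain $\bar s(a)=R^a|_F$. So $s(B)$ commutes with $\bar s(A)$, and
\begin{equation} \label{eq:roots}
\bar s(a)^k=mI \ \text{ on } \supp(A),\qquad \E\,\bar s(A)^j=0\ \text{ for } 1\le j<k .
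\end{equation}

Fix $a_0\in\supp(A)$. By Lemma~\ref{lem:local}, the matrix $\bar s(a)\bar s(a_0)^{-1}$ has $k$th power $I$ for $a$ near $a_0$. It is then diagonalizable over $\mathbb C$ and its eigenvalues are $k$th roots of unity. As it tends to $I$ for $a\to a_0$, it equals $I$ near $a_0$. Thus $\bar s$ is constant on each component of $\supp(A)$.

Suppose that there are $l<\infty$ components. By \eqref{eq:roots}, $\bar s(A)^{-j}=\bar s(A)^{k-j}/m$ also has mean zero for $1\le j<k$. So the block matrix $\big(\E\,\bar s(A)^{j-i}\big)_{0\le i,j<k}$ is the identity, of rank $kn$. It is also a convex combination of $l$ block matrices $\big(\bar s(a)^{-i}\bar s(a)^j\big)_{i,j}$, each of rank $n$. Hence $l\ge k$.

For the second claim, let $A$ be uniform on $\Z_k$ and let $\Prob(B=b\given A=a)=\frac12\mathbf 1\{a=b\}+\frac1{2k}$. With $\omega=e^{2\pi i/k}$ we have $\E[\omega^B\given A=a]=\omega^a/2$. Let all other variables be uniform on $\Z_k$. We say that $X\to Y$ carries the complex number $u$ if the kernel of this pair is $2\,\mathrm{Re}(u\,\omega^{y-x})$. Reversing the arrow conjugates $u$. Since $k\ge3$, composing two kernels multiplies their numbers. With $z=\varepsilon\omega^a$, assign
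$$
\begin{array}{ll@{\qquad}ll}
X_g\to X_{g+j}: & z^j\ \ (1\le j\le k), & Y_g\to Y_{g+1}: & z,\\
X_g\to Y_g: & \sqrt\varepsilon, & X_g\to Y_{g+1}: & \sqrt\varepsilon\,z,\\
Y_g\to X_{g+1}: & 2\sqrt\varepsilon\,\omega^b, & Y_g\to X_{g+2}: & 2\sqrt\varepsilon\,\omega^bz,
\end{array}
$$
and zero to all other pairs. Only the pairs $\{X_g,X_{g+k}\}$ are listed twice, and this is consistent because $z^k=\varepsilon^k$ is real. The chains \eqref{eq:k2}--\eqref{eq:k4} involve pairwise different triples and satisfy \eqref{eq:comp}. For small $\varepsilon>0$, Lemma~\ref{lem:build} gives a strictly positive distribution in which they hold. Statements \eqref{eq:k1} and \eqref{eq:k5} can be read off the list, and $X_0$, $X_k$ are dependent.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dim}}
\begin{proof}
In the first three steps we consider a single block in which $Y_0$ and $Y_1$ are dependent. Throughout, $a$ is restricted to a set $\mathcal A_0$ of probability one on which all identities below hold.

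{\bf Step 1.} We translate the premises into operator identities. Define
\begin{align*}
K&=\bigoplus_gT^a_{Y_{g+1}Y_g},& J&=\bigoplus_gT^a_{Z_gY_g},& L&=\bigoplus_gT^a_{Z_{g+2}Z_g},\\
R^a&=\bigoplus_gT^a_{Y_{g+2}Y_g},& G^a&=\bigoplus_gT^a_{Y_{g+2}Z_g},\\
N^a&=\bigoplus_gT^a_{U_gY_g},& \tilde N^a&=\bigoplus_gT^a_{U_gY_{g+2}}.
\end{align*}
The operators $K$ and $R^a$ act on $H=\bigoplus_gH_{Y_g}$. By \eqref{eq:d1}, $K$, $J$ and $L$ are constant, and $K\ne0$. By \eqref{eq:d2} and Lemma~\ref{lem:op}(iv), $R^a$ is compact and $\|R^a-R^{a'}\|\le\|\pi_a-\pi_{a'}\|_1$. The chains \eqref{eq:d3}--\eqref{eq:d5} give
\begin{equation} \label{eq:rel}
R^aK=KR^a,\quad R^a=G^aJ,\quad R^aG^a=G^aL,\quad N^aK^*=\tilde N^aK .
\end{equation}
Write $Y,P,Q$ for $Y_g,P^\pm_g,Q^\pm_g$. By \eqref{eq:d6},
$$
(T^a_{XY})^*\,T^a_{XY}=T^a_{YP}\,T^a_{PX}\,T^a_{XQ}\,T^a_{QY}=T^a_{YP}\,T^a_{PQ}\,T^a_{QY},
$$
and the right hand side does not depend on the choice of $X$. The two signs therefore yield
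\begin{equation} \label{eq:gram}
\Gamma:=K^*K=(R^a)^*R^a=(N^a)^*N^a,\qquad KK^*=R^a(R^a)^*.
\end{equation}

{\bf Step 2.} We show that $R^a$ differs from $K$ by an orthogonal operator that commutes with $K$. Let $H_0=(\ker K)^\perp$. If $Kf=0$, then $N^aK^*f=0$ by \eqref{eq:rel}, so $KK^*f=0$ by \eqref{eq:gram}, and so $K^*f=0$. Hence the range of $K$ lies in $H_0$, and all powers of $K$ are injective on $H_0$.

Consider the polar decompositions $K=V\Gamma^{1/2}$ and $R^a=V_a\Gamma^{1/2}$. By \eqref{eq:gram}, the partial isometries $V$ and $V_a$ have the same initial space $H_0$ and the same final space, and $V\Gamma V^*=V_a\Gamma V_a^*$. So $\Theta_a=V^*V_a$ is an orthogonal operator on $H_0$. Multiplying the last identity by $V^*$ from the left and by $V_a$ from the right gives $\Gamma\Theta_a=\Theta_a\Gamma$. Therefore $K\Theta_a=VV^*V_a\Gamma^{1/2}=R^a$. The first identity in \eqref{eq:rel} now reads $K(\Theta_aK-K\Theta_a)=0$. The operator in parentheses takes values in $H_0$, so it vanishes. Together with \eqref{eq:rel} we obtain
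\begin{equation} \label{eq:powers}
K^n\Theta_a^n=(R^a)^n=G^aL^{n-1}J\qquad\text{for all } n\ge1 .
\end{equation}

{\bf Step 3.} We pass to a finite-dimensional space. The operator $\Gamma$ is compact and non-zero. Let $F\subseteq H_0$ be its eigenspace for an eigenvalue $\lambda>0$. Then $F$ is finite-dimensional and invariant under $\Theta_a$, and $\theta_a:=\Theta_a|_F=\lambda^{-1}K^*R^a|_F$. In particular,
\begin{equation} \label{eq:lip}
\|\theta_a-\theta_{a'}\|\le\lambda^{-1}\|\pi_a-\pi_{a'}\|_1 .
\end{equation}
Fix a unit vector $\xi\in F$ and let $\nu_a$ be the spectral measure of the orthogonal matrix $\theta_a$ at $\xi$. This is a probability measure on the unit circle, carried by the eigenvalues of $\theta_a$. Its Fourier coefficients are $\hat\nu_a(n)=\hat\nu_a(-n)=\langle\xi,\theta_a^n\xi\rangle$.

Let $n\ge1$. Since $K^n$ is injective on $F$, there is a vector $\eta\in H$ with $\langle\eta,K^nf\rangle=\langle\xi,f\rangle$ for all $f\in F$. Put $\zeta=L^{n-1}J\xi$. Neither vector depends on $a$. By \eqref{eq:powers},
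$$
\hat\nu_a(n)=\langle\eta,G^a\zeta\rangle=\E[\phi_n\given A=a],\qquad \phi_n:=\sum_g\eta_{g+2}(Y_{g+2})\,\zeta_g(Z_g).
$$
The variable $\phi_n$ is an integrable function of the block. It has mean zero because $Z_g\ind Y_{g+2}$. We set $\phi_0=1$.

{\bf Step 4.} If $\DIM d$ fails, the previous steps apply to each of the blocks $j=1,\dots,d$. We use first their independence given $A$ and then their independence. For $(n_1,\dots,n_d)\in\Z^d\setminus\{0\}$ this gives
$$
\E\prod_{j}\hat\nu^{\,j}_A(n_j)=\E\prod_j\phi^j_{|n_j|}=\prod_j\E\,\phi^j_{|n_j|}=0 .
$$
So the mean of the random measure $\nu^1_A\otimes\dots\otimes\nu^d_A$ is the uniform distribution on the $d$-dimensional torus.

Fix $a\in\mathcal A_0$ and $\rho>0$. Let $E_j$ be the set of points of the circle within distance $\rho/\lambda_j$ of an eigenvalue of $\theta^j_a$. The uniform measure of $E_1\times\dots\times E_d$ is at most $c\rho^d$, where $c$ depends only on the numbers $\lambda_j$ and $\dim F_j$. The matrix $\theta^j_a$ is normal, so every eigenvalue of $\theta^j_{a'}$ lies within distance $\|\theta^j_{a'}-\theta^j_a\|$ of one of its eigenvalues. By \eqref{eq:lip}, $\|\pi_{a'}-\pi_a\|_1\le\rho$ implies $\nu^j_{a'}(E_j)=1$ for all $j$. Therefore
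$$
\Prob\big(\|\pi_A-\pi_a\|_1\le\rho\big)\le\E\prod_j\nu^j_A(E_j)\le c\rho^d ,
$$
which is \eqref{eq:frost}.

Letting $\rho\to0$ shows that $A$ has no atom. Now consider a cube of dimension $d'<d$ on which $\pi_a$ is Lipschitz, and divide it into $n^{d'}$ equal subcubes. By \eqref{eq:frost}, each subcube that meets $\mathcal A_0$ has probability $O(n^{-d})$, uniformly. So the cube has probability zero, and $A$ cannot take its values in countably many such cubes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dimfail}}
\begin{proof}
It suffices to treat $d=1$. For general $d$, take $d$ independent copies of the resulting distribution and put $A=(A_1,\dots,A_d)$ and $B=(B_1,\dots,B_d)$.

Let $p(a,b)=1+\frac12\cos2\pi(b-a)$ on $[0,1]^2$ and $z=e^{2\pi ia}$. Then $\E[4e^{2\pi iB}\given A=a]=z$. All variables of the block are uniform on $[0,1]$. We say that $X\to Y$ carries the complex matrix $(\Lambda_{uv})_{u,v\ge1}$ if the kernel of this pair is
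$$
2\,\mathrm{Re}\sum_{u,v\ge1}\Lambda_{uv}\,e^{2\pi i(uy-vx)} .
$$
Composing kernels multiplies the matrices, and reversing the arrow takes the adjoint. Let $e_n$, $n\ge1$, be the standard basis. For the variables $Z_g$ we use the basis vectors $e_{j,n}:=e_{(j+n)^2+n}$, $j,n\ge1$, which are distinct, and matrices are zero on the remaining basis vectors. For $0<\varepsilon<1$ put $w_n=\varepsilon^{(3/2)^n}$, $n\in\Z$, and define
\begin{align*}
Ke_n&=w_n\,e_{n+1}, & Ge_{j,n}&=z^j\,(w_n\cdots w_{n+j-1})^{1/2}\,e_{n+j},\\
Je_n&=w_n^{1/2}\,e_{1,n}, & Le_{j,n}&=w_{n+j}^{1/2}\,e_{j+1,n},\\
\tilde Ne_{n+2}&=w_n^{1/2}\,e_n, & \tilde Ne_1&=\tilde Ne_2=0 .
\end{align*}
Let $\Delta_+=\mathrm{diag}(w_1,w_2,\dots)$ and $\Delta_-=\mathrm{diag}(0,w_1,w_2,\dots)$. Evaluating on basis vectors and using $w_n^{1/2}w_{n+1}=w_n^2$, we find
$$
GJ=zK,\qquad zKG=GL,\qquad \Delta_+K^*=\tilde NK .
$$
For all $g\in\Z_7$ assign
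$$
\begin{array}{ll@{\qquad}ll}
Y_g\to Y_{g+1}: & K, & Z_g\to Y_{g+2}: & G,\\
Y_g\to Y_{g+2}: & 4e^{2\pi ib}K, & Z_g\to Y_{g+4}: & zKG,\\
Y_g\to Y_{g+3}: & zK^2, & Y_g\to U_g: & \Delta_+,\\
Y_g\to Z_g: & J, & Y_{g+1}\to U_g: & \Delta_+K^*,\\
Z_g\to Z_{g+2}: & L, & Y_{g+2}\to U_g: & \tilde N .
\end{array}
$$
Given $A=a$, the matrix of $Y_g\to Y_{g+2}$ averages to $zK$. Hence \eqref{eq:comp} holds for the chains \eqref{eq:d3}--\eqref{eq:d5}.

For \eqref{eq:d6}, let $\tau$ be the shift $e_n\mapsto e_{n+1}$. Given $A=a$, the matrix of $Y_g\to X$ is $V_X\Delta_\pm$. Here $V_X$ is $\tau$, $z\tau$ or $I$ for the sign $+$, and $\tau^*$ or $\bar z\tau^*$ for the sign $-$. In each case $V_X^*V_X\Delta_\pm^{1/2}=\Delta_\pm^{1/2}$. Assign $\Delta_\pm^{1/2}$ to $Y_g\to P_g^\pm$ and to $Y_g\to Q_g^\pm$. Assign $V_X\Delta_\pm^{1/2}$ to $P_g^\pm\to X$ and to $Q_g^\pm\to X$. Assign $\Delta_\pm$ to $P_g^\pm\to Q_g^\pm$. Then \eqref{eq:comp} holds for the chains \eqref{eq:d6}. All other pairs receive the zero kernel. No pair has been assigned twice, since $\pm1,\pm2,\pm3$ are distinct in $\Z_7$. No two chains involve the same three variables. In particular, $\{0,1,3\}$ and $\{0,2,3\}$ are not translates of each other in $\Z_7$.

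It remains to bound the kernels. Give $e_n$ the level $n$, except that for the variables $Z_g$ we give $e_{j,n}$ the level $j+n$. There are at most $l$ basis vectors of level $l$, and their frequencies are at most $l^2+l$. In every assigned matrix, a column of level $l$ has at most one non-zero entry. This entry lies in a row of level at most $l+2$, has modulus at most $4w_{l-2}^{1/2}$, and contains $z$ or $\bar z$ to a power at most $l$. Since $w_l$ decays faster than every power of $l$, all kernels are $C^\infty$ functions of $(a,b,x,y)$. They tend to zero uniformly as $\varepsilon\to0$.

For small $\varepsilon$, Lemma~\ref{lem:build} therefore gives a strictly positive $C^\infty$ density with \eqref{eq:d3}--\eqref{eq:d6}. Statement \eqref{eq:d1} holds because $K$, $J$ and $L$ are constant. Statement \eqref{eq:d2} holds because $4e^{2\pi ib}K$ depends only on $b$, and because this matrix and $G$ have mean zero. Since $K\ne0$, the variables $Y_0$ and $Y_1$ are dependent.
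\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}
We use two known results. By the Hahn--Mazurkiewicz theorem, every compact, connected and locally connected metric space is a continuous image of $[0,1]$. If a compact metric space is a continuous image of $[0,1]$, then every Borel probability measure with full support on it is the image of Lebesgue measure under a continuous map from $[0,1]$ \citep[Section~9.7]{Bogachev2007}. We also need the following observation.

\begin{lemma} \label{lem:pull}
Let $\varphi_i:(M_i',\mu_i')\to(M_i,\mu_i)$ be measure-preserving maps between probability spaces, and let $p$ be a density with respect to $\bigotimes_i\mu_i$. Then $p(\varphi_1(x_1),\dots,\varphi_n(x_n))$ is a density with respect to $\bigotimes_i\mu_i'$, and it has the same independence structure.
\end{lemma}

\begin{proof}
The marginals of the new density are the marginals of $p$ composed with the maps $\varphi_i$. The statement $X_I\ind X_J\given X_K$ says that $p_{I\cup J\cup K}\,p_K=p_{I\cup K}\,p_{J\cup K}$ almost everywhere. A set is null if and only if its preimage is null.
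\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The components of a state space are open and closed. Rescaling the measure by a positive constant on each component thus changes none of the classes $\mathcal I^r$.

{\bf Step 1.} We prove that the conditions are sufficient. In (i), choose a surjection from the components of $M'$ to those of $M$, and rescale the measure on $M'$ so that the masses match. By Lemma~\ref{lem:pull} it suffices to map each component $M_0'$ continuously to the assigned component $M_0$, preserving the normalized measures. Let $X$ and $X'$ be independent draws from $M_0'$. They differ almost surely. By Fubini's theorem there is a linear function $\ell$ with $\ell(X)\ne\ell(X')$ almost surely, so $\ell(X)$ has a continuous distribution function. Composing $\ell$ with this distribution function gives a continuous measure-preserving map from $M_0'$ to $[0,1]$. The results quoted above provide such a map from $[0,1]$ to $M_0$. In (ii), we treat the components in the same way and use the projection from $[0,1]^{d'}$ to $[0,1]^d$, which preserves smoothness.

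{\bf Step 2.} We prove that they are necessary. Let $k=k(M)>k(M')$. By Proposition~\ref{prop:k}, $\IV k$ fails for a strictly positive distribution with $k$ values per variable. Apply Lemma~\ref{lem:pull} to the map that sends a point of $M$ to its component. This gives a strictly positive, locally constant density on a power of $M$ for which $\IV k$ fails. A strictly positive continuous density on a power of $M'$ has continuous marginals by compactness. So it satisfies (A1) with $\supp(A)=M'$, and $\IV k$ holds. This proves necessity in (i) and the necessity of $k\le k'$ in (ii).

Now let $d>d'$. By Proposition~\ref{prop:dimfail} and Lemma~\ref{lem:pull}, $\DIM d$ fails for a structure in $\mathcal I^\infty(\Omega_{k,d})$. For a strictly positive $C^1$ density on a power of $\Omega_{k',d'}$, the map $a\mapsto\pi_a$ is Lipschitz on each of the $k'$ cubes. So $\DIM d$ holds by Proposition~\ref{prop:dim}.
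\end{proof}

\subsection{Proof of Proposition~\ref{prop:anm}}
\begin{proof}
The joint density is $\prod_ip_i(v_i-f_i(v_{\mathbf{PA}_i}))$. To obtain the marginal density of a set $O$ of nodes, fix $v_O$ and replace each of the remaining integration variables, in a causal order, by its noise value. For every $v_O$ this gives
$$
p(v_O)=\E\prod_{i\in O}p_i\big(v_i-f_i(\tilde V_{\mathbf{PA}_i})\big),
$$
where $\tilde V_i=v_i$ for $i\in O$ and $\tilde V_i=f_i(\tilde V_{\mathbf{PA}_i})+N_i$ otherwise. The integrand is bounded and continuous in $v_O$. By dominated convergence all marginal densities are continuous, so (A1) holds.

The set on which the density of $V_{\mathbf{AN}}$ is positive is open, and it is a continuous image of $\prod_{i\in\mathbf{AN}}\{p_i>0\}$. The set $\supp(A)$ is its projection and therefore has at most $\prod_{i\in\mathbf{AN}}c_i$ components. The inequality now follows from Proposition~\ref{prop:k}.

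For equality, take the discrete variables of Proposition~\ref{prop:k}, with integer values, and mark them by a circle. Every variable $V^\circ$ other than $A^\circ$ can be written as a function of $A^\circ$ and of one common variable $H^\circ$ that is independent of $A^\circ$ and takes finitely many integer values. To each variable, including $A^\circ$ and $H^\circ$, add independent noise with a continuous density that is positive exactly on $(-1/3,1/3)$. The resulting variables $A$ and $H$ serve as source nodes. Every other variable has the form $f(A,H)+N$, where $f$ is continuous and locally constant on the support of $(A,H)$. This is a model \eqref{eq:anm} in which $A$ has no parents and its noise support has $k$ components. Each new variable determines its discrete part and its own noise, so the independence structure of the variables other than $H$ is unchanged. Hence $\IV k$ fails.
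\end{proof}

\end{document}
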